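\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\producer}{\mathcal{P}}
\newcommand{\scrounger}{\mathcal{S}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\Sh}{\mathrm{Sh}}

\begin{document}
\title{Immunity to the Reverse-Correlation Phenomenon:\\ A Classification of Output-Based Reward Schemes\\ and an Impossibility Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vacus and Korman showed that making every member of a group more productive can provoke so much scrounging that equilibrium payoffs fall. We ask whether a better reward rule can exclude this Reverse-Correlation phenomenon. For every group size, and under mild monotonicity and continuity conditions, we classify the anonymous output-based reward schemes that are immune to it for all effort costs and all, possibly correlated, output distributions. There are two types. In the first, abundance never weakens the incentive to produce, and producing never harms the rest of the group. In the second, each player is in effect paid a specific average of the welfare that the group would have obtained at lower productivity.

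We deduce an impossibility theorem for monotone sharing rules that distribute at most the total output and guarantee each player a fixed positive fraction of its own. If utility is concave and saturating, for instance bounded, such a rule is immune only when nobody's utility depends on anybody else's output. For three or more players, our saturation condition is necessary as well as sufficient. For bounded utility and rules of bounded elasticity, the worst loss caused by abundance matches the amount of sharing, up to a factor that depends only on the group size, the elasticity and the guaranteed fraction. For budget-balanced rules that are monotone in every output, the impossibility already holds with independent outputs.
\end{abstract}

\subsection*{}

\noindent After Braess found that a new road can slow down every driver \cite{braess}, a natural task was to identify the systems in which this can never happen. The answers turned out to be structural. They involve series-parallel networks \cite{milchtaich} and matroids \cite{fujishige}, and they hold whatever the latency functions are. This paper takes up the corresponding task for groups that share what they produce.

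In a \emph{Producer-Scrounger (PS)} game, each member of a group either works hard or saves the effort and relies on the others \cite{giraldeau}. Vacus and Korman \cite{vk} discovered that in such games a rise in everyone's productivity can reduce everyone's equilibrium payoff. They named this the \emph{Reverse-Correlation} phenomenon, and exhibited it in a Foraging game and in a Company game. In the latter, salaries are weighted averages of outputs. They proved that the phenomenon occurs for two workers with one exponential utility function, and found it in simulations with four workers. They also gave a necessary condition: a producer's payoff must depend on the behavior of the others. Related work shows that larger rewards or better tools can reduce effort in teams \cite{winter,smirnov,taitler}. In particular, Taitler and Ben-Porat \cite{taitler} show that under fixed shares an arbitrarily small improvement can eliminate all effort.

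These results concern particular ways of paying the players. They leave open the possibility that the phenomenon is a flaw in the reward rule, which a progressive tax, a bonus or a tournament could repair. To our knowledge, no characterization of the rules that avoid it was known.

We give one for anonymous rules that observe outputs but not strategies, as in the Company game. The characterization reveals an unexpected family of immune schemes. It also shows that for the bounded concave utilities considered in \cite{vk}, no monotone sharing rule with a positive finder's share is safe in all environments, unless it makes each player's utility independent of the others' outputs.

\subsection*{Results}

There are $n\ge2$ players. If their outputs are $q=(q_1,\dots,q_n)$, a \emph{reward scheme} gives player $i$ the utility $u_i(q)=u(q_i;q_{-i})$. We call $W=\sum_i u_i$ the \emph{welfare}. A \emph{technology} specifies the cost of producing and the random outputs of producers and scroungers. All outputs are multiplied by a productivity parameter $\gamma$. A scheme is \emph{immune} if, for every technology, equilibria can be chosen so that the payoff never decreases in $\gamma$. A \emph{strict reversal} is a failure of the strongest kind: the game has a strictly dominant strategy at each of two productivity levels, and the payoff is lower at the higher level. The formal definitions and standing assumptions are in Methods.

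\paragraph{The immune schemes.}
Our first result (SI, Theorem~\ref{thm:class}) is that every scheme is either immune or has a strict reversal, and that the immune schemes are exactly those of the following two types.
\begin{itemize}
\item \emph{Type A.} A player's gain from raising its output never shrinks as $\gamma$ grows, and raising its output never lowers the total utility of the others.
\item \emph{Type B.} For some constant $\kappa\ge0$,
\begin{equation}\label{eq:typeB}
u_i(q)=\Phi_\kappa(q)+(\text{a function of }q_{-i}),\qquad\text{where}\quad \Phi_\kappa(q)=\int_0^1W(z^\kappa q)\,dz .
\end{equation}
\end{itemize}
Type A is the answer one would guess. Type B is less evident. For $\kappa=0$ it consists of the Groves schemes \cite{groves}, in which every player internalizes the welfare. For $\kappa>0$, players internalize an average of the welfare that their choices would have yielded in poorer environments. They may then abandon production as $\gamma$ grows, but they do so only when this does not hurt the group. An example that is not of Type A is
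\[
u_i(q)=\frac{q_i}{1+q_i}+\frac{\kappa}{n-1}\sum_{j\ne i}\frac{q_j}{(1+q_j)^2},\qquad 0<\kappa\le1 .
\]

\paragraph{An impossibility theorem.}
Now let $u_i=\phi(\sigma_i)$, where $\phi$ is a concave utility function and the salaries $\sigma_i$ come from a \emph{sharing rule}. Such a rule distributes at most the total output and leaves each player at least a fixed fraction $s>0$ of its own output, the finder's share. A salary may not fall when its recipient produces more, or when all outputs are scaled up. The rule may be nonlinear, may rank the players, and may discard output. We say that $\phi$ is \emph{saturating} if
\begin{equation}\label{eq:sat}
\liminf_{x\to\infty}\ \big(\phi(2x)-\phi(x)\big)=0 .
\end{equation}
This covers every bounded utility, and every utility with $\phi(x)=o(\ln x)$.

We prove (SI, Theorem~\ref{thm:imposs}) that for saturating $\phi$, a sharing rule is immune only if each player's utility depends on its own output alone. Any dependence on the others, however slight and of whichever sign, produces a strict reversal for some technology. At the level of rules, this is a converse to the necessary condition of \cite{vk}. For $n\ge3$ the threshold \eqref{eq:sat} is exact: every non-saturating utility admits an immune sharing rule in which players do depend on each other.

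\paragraph{The size of the loss.}
One might hope to share substantially while keeping all reversals negligible. Let $\Loss(u)$ be the supremum of the payoff drop over all strict reversals, and measure the amount of sharing by
\[
\Sh(u)=\sup_{x,y,y'}|u(x;y)-u(x;y')| .
\]
Suppose that $\phi$ is bounded, and that scaling all outputs by $\gamma\ge1$ multiplies salaries by at most $\gamma^L$. We prove (SI, Theorem~\ref{thm:size}) that
\[
\frac{\Sh(u)}{80\,L\,n^2(1+\ln n)\ln(2/s)}\ \le\ \Loss(u)\ \le\ \Sh(u).
\]
The constant does not depend on $\phi$ or on any other feature of the rule.

\paragraph{Independent outputs and the Company game.}
The preceding results allow the outputs of different players to be correlated. If a sharing rule distributes the whole output, and no salary falls when any output rises, then the impossibility theorem already holds with independent outputs (SI, Theorem~\ref{thm:indep}). In that case all players switch from producing to scrounging, and expected total production falls together with the payoff.

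For the Company game itself we determine the responsible utility functions (SI, Theorem~\ref{thm:company}). For every $n\ge2$ and every weight $s\in[1/n,1)$ on a worker's own output, a strict reversal occurs for some values of the remaining parameters if and only if $t\mapsto\phi(e^t)$ is not convex. For smooth, strictly increasing $\phi$, this means that the relative risk aversion $-x\phi''(x)/\phi'(x)$ exceeds $1$ somewhere. If such a $\phi$ is also strictly concave, the evolutionarily stable strategy is unique, and its payoff decreases over a whole interval of $\gamma$.

\subsection*{Discussion}

Vacus and Korman observed that the phenomenon is sensitive to the details of a game. Our results locate this sensitivity. With saturating utility, the details of a sharing rule determine in which environments abundance does harm, but they cannot remove all such environments while players remain interdependent. Likewise, once the parameters of the Company game are free, every non-constant bounded concave utility gives a strict reversal.

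The dividing line has an empirical meaning. Kahneman and Deaton \cite{kd} reported that emotional well-being reaches a plateau as income rises, whereas Killingsworth \cite{killingsworth} reported continued growth, linear in log income. These two shapes fall on opposite sides of our thresholds. With a plateau the impossibility theorem applies. With $\phi(x)=\ln(1+x)$, ordinary linear profit sharing is immune.

Several ingredients have precedents. The immunity of Type A is a standard increasing-differences argument \cite{topkis}, and a condition of this kind prevents effort collapse in \cite{taitler}. We select equilibria by maximizing a potential \cite{monderer}. Relative risk aversion equal to $1$ is a familiar threshold in individual choice under risk \cite{fishburn}. That a requirement imposed on all environments can force a rigid form is the theme of \cite{green} for efficient dominant-strategy mechanisms, of \cite{gmw} for the existence of pure equilibria, and of \cite{dai} for worst-case guarantees in teams. Our use of alternating sums follows an idea from the study of balanced Groves mechanisms \cite{walker}. The closest impossibility theorems that we know are those of Holmstr\"om \cite{holmstrom}, on efficiency under budget balance, and of Moulin and Thomson \cite{moulin}, on fair division of a growing endowment. Ours demands no efficiency and permits waste.

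The results have limits. The rule is fixed as $\gamma$ varies, and it sees only outputs. The Foraging game of \cite{vk}, where shares depend on the chosen strategies, is therefore outside our framework. The impossibility is a worst-case statement and says nothing about how common the harmful technologies are. A strict reversal compares two productivity levels, and the payoff may fall by a jump between them. Finally, we do not know whether independent outputs suffice for the rules not covered by Theorem~\ref{thm:indep}.

\subsection*{Methods}

Let $I=\{1,\dots,n\}$, $\bbR_+=[0,\infty)$ and $\Gamma(q)=\sum_iq_i$.

\paragraph{Schemes.}
A \emph{reward scheme} is a function $u(x;y)\ge0$ of $x\in\bbR_+$ and $y\in\bbR_+^{n-1}$, symmetric in the coordinates of $y$, such that:
\begin{itemize}
\item[(S1)] $u(x;y)$ is non-decreasing in $x$, and is non-constant in $x$ for at least one $y$;
\item[(S2)] for every $q$, the function $\gamma\mapsto W(\gamma q)$ is non-decreasing;
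\item[(S3)] for every $q$ and $i$, the function $\gamma\mapsto u_i(\gamma q)$ is right-continuous on $[0,\infty)$.
\end{itemize}
Without (S2), abundance could hurt with no change in behavior. By (S2) and (S3), the functions $\gamma\mapsto u_i(\gamma q)$ are measurable and bounded on bounded intervals.

A \emph{move} is a triple $m=(x,x',y)$ with $0\le x\le x'$ and $y\in\bbR_+^{n-1}$. It describes one player raising its output while the other outputs stay fixed. Its \emph{gain} and its \emph{externality} are
\[
g_m(\gamma)=u(\gamma x';\gamma y)-u(\gamma x;\gamma y),\qquad
h_m(\gamma)=W(\gamma x',\gamma y)-W(\gamma x,\gamma y)-g_m(\gamma).
\]
A scheme is of \emph{Type A} if every $g_m$ is non-decreasing and every $h_m$ is non-negative. It is of \emph{Type B} if it satisfies \eqref{eq:typeB} for some $\kappa\ge0$.

\paragraph{Games.}
A \emph{technology} consists of a cost $c>0$ and a finitely supported random vector $(X_i^\scrounger,X_i^\producer)_{i\in I}$ with $0\le X_i^\scrounger\le X_i^\producer$, whose law is invariant under permutations of the players. It is \emph{independent} if the $n$ pairs are independent. Players choose their strategies before this vector is drawn. At productivity $\gamma>0$, a producer outputs $q_i=\gamma X_i^\producer$ and receives $u_i(q)-c$. A scrounger outputs $q_i=\gamma X_i^\scrounger$ and receives $u_i(q)$.

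Let $\pi_{p',p}(\gamma)$ be the expected payoff from producing with probability $p'$ when each other player independently produces with probability $p$. Write $\bar\pi(p,\gamma)=\pi_{p,p}(\gamma)$. By (S2), $\bar\pi$ is non-decreasing in $\gamma$. We call $p$ an \emph{equilibrium} if $\pi_{p,p}\ge\pi_{p',p}$ for all $p'$. If there is only one equilibrium, then $\pi_{1,p}-\pi_{0,p}$ is positive to its left and negative to its right, so it is the unique evolutionarily stable strategy (ESS) in the sense of \cite{vk}.

A scheme is \emph{immune} if for every technology there are equilibria $p_\star(\gamma)$, $\gamma>0$, such that $\pi_\star(\gamma)=\bar\pi(p_\star(\gamma),\gamma)$ is non-decreasing. A \emph{strict reversal} is a technology together with $\gamma_1<\gamma_2$, such that both games have a strictly dominant strategy and $\pi_\star(\gamma_1)>\pi_\star(\gamma_2)$. Its \emph{size} is $\pi_\star(\gamma_1)-\pi_\star(\gamma_2)$. We let $\Loss(u)$ be the supremum of these sizes, or $0$ if there is no strict reversal.

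\paragraph{Sharing rules.}
A \emph{utility function} is a continuous, concave, non-decreasing and non-constant $\phi:\bbR_+\to\bbR_+$ with $\phi(0)=0$. It is positive on $(0,\infty)$. A \emph{sharing rule} with finder's share $s\in(0,1]$ assigns salaries $\sigma_i(q)=\sigma(q_i;q_{-i})$, symmetric in $q_{-i}$, such that:
\begin{itemize}
\item[(R1)] $\sum_i\sigma_i(q)\le\Gamma(q)$;
\item[(R2)] $\sigma_i(q)\ge sq_i$;
\item[(R3)] $\sigma_i(q)$ is non-decreasing in $q_i$, and $\gamma\mapsto\sigma_i(\gamma q)$ is non-decreasing and right-continuous.
\end{itemize}
Then $u=\phi\circ\sigma$ is a reward scheme, and
\begin{equation}\label{eq:sandwich}
\phi(sq_i)\le u_i(q)\le\phi(\Gamma(q)).
\end{equation}
The \emph{Company game} of \cite{vk} uses the linear rule $\sigma_i=sq_i+\frac{1-s}{n-1}\sum_{j\ne i}q_j$. Its technology is independent, and $(X_i^\scrounger,X_i^\producer)$ equals $(a,1)$ with probability $\theta$ and $(0,0)$ otherwise.

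\clearpage
\centerline{\huge Supplementary Information}
\vspace{30pt}

\section{Classification of the Immune Schemes}

\begin{theorem}\label{thm:class}
Let $u$ be a reward scheme for $n\ge2$ players, satisfying (S1)--(S3). The following are equivalent:
\begin{itemize}
\item[(i)] $u$ is immune;
\item[(ii)] $u$ has no strict reversal;
\item[(iii)] $u$ is of Type A or of Type B.
\end{itemize}
\end{theorem}

We first show that both types are immune. For the converse, we associate with $u$ a convex set in the plane. If there is no strict reversal, this set avoids two opposite open quadrants, which forces it into one quadrant or onto a line.

\subsection{Both types are immune}

\begin{lemma}\label{lem:suff}
Every scheme of Type A or Type B is immune.
\end{lemma}
\begin{proof}
Fix a technology. Let $Y$ be the vector of outputs of players $2,\dots,n$ at $\gamma=1$, when each of them produces with probability $p$. Let $M=(X_1^\scrounger,X_1^\producer,Y)$. We have $\bar\pi=\frac1n\bbE W-cp$, and $\bbE W$ is symmetric and multi-affine in the $n$ individual probabilities of producing. Hence
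\begin{equation}\label{eq:G}
G(p,\gamma):=\pi_{1,p}(\gamma)-\pi_{0,p}(\gamma)=\bbE g_M(\gamma)-c,
\qquad
\partial_p\bar\pi(p,\gamma)=G(p,\gamma)+\bbE h_M(\gamma).
\end{equation}
Let $p_\star(\gamma)$ be the largest maximizer on $[0,1]$ of the polynomial $J(p,\gamma)=\int_0^pG(p',\gamma)\,dp'$. The first-order conditions say that it is an equilibrium. Fix $\gamma_1<\gamma_2$ and write $p_j=p_\star(\gamma_j)$.

\emph{Type A.} Here $G$ is non-decreasing in $\gamma$. If $p_2<p_1$, then
\[
J(p_1,\gamma_2)-J(p_2,\gamma_2)\ge J(p_1,\gamma_1)-J(p_2,\gamma_1)\ge0,
\]
contrary to the choice of $p_2$. So $p_1\le p_2$. As $h_M\ge0$, Eq.~\eqref{eq:G} gives
\[
\bar\pi(p_2,\gamma_2)-\bar\pi(p_1,\gamma_2)\ge J(p_2,\gamma_2)-J(p_1,\gamma_2)\ge0 .
\]
Since $\bar\pi(p_1,\gamma_2)\ge\bar\pi(p_1,\gamma_1)$, the payoff does not decrease.

\emph{Type B.} By \eqref{eq:typeB}, $g_m(\gamma)=\int_0^1(g_m+h_m)(z^\kappa\gamma)\,dz$ for every move. Thus \eqref{eq:G} yields
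\[
J(p,\gamma)=\int_0^1\big(\bar\pi(p,z^\kappa\gamma)-\bar\pi(0,z^\kappa\gamma)\big)\,dz .
\]
If $\kappa=0$, then $\pi_\star(\gamma)=\max_p\bar\pi(p,\gamma)$, which is non-decreasing. If $\kappa>0$, put $\tau_j=\gamma_j^{1/\kappa}$. By a change of variable, $p_j$ maximizes $\int_0^{\tau_j}\bar\pi(p,z^\kappa)\,dz$. Compare $p_1$ with $p_2$ in each of these two maximizations, and add the resulting inequalities. This gives the middle step of
\[
(\tau_2-\tau_1)\,\bar\pi(p_2,\gamma_2)\ge\int_{\tau_1}^{\tau_2}\bar\pi(p_2,z^\kappa)\,dz
\ge\int_{\tau_1}^{\tau_2}\bar\pi(p_1,z^\kappa)\,dz\ge(\tau_2-\tau_1)\,\bar\pi(p_1,\gamma_1).
\]
The outer steps hold because $\bar\pi$ is non-decreasing in $\gamma$.
\end{proof}

\subsection{Constructing strict reversals}

A random move $M=(x,x',y)$ and a cost $c$ define a \emph{pivotal technology}, in which one player at a time has a use for effort. Order the players uniformly at random, independently of $M$. The first player gets the pair $(X^\scrounger,X^\producer)=(x,x')$, and the others get $(y_1,y_1),\dots,(y_{n-1},y_{n-1})$. A player's strategy affects the outputs only when it comes first. So, whatever the others do, its advantage from producing is
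\begin{equation}\label{eq:piv1}
\tfrac1n\,\bbE g_M(\gamma)-c .
\end{equation}
Moreover,
\begin{equation}\label{eq:piv2}
\bar\pi(1,\gamma)-\bar\pi(0,\gamma)=\tfrac1n\,\bbE\big(g_M(\gamma)+h_M(\gamma)\big)-c .
\end{equation}

Since $u$ need not be differentiable, we smooth it along rays. For a smooth, compactly supported probability density $\rho$ on $\bbR$, and a locally bounded right-continuous function $F$ on $(0,\infty)$, set
\[
F^\rho(t)=\int F(e^{t+r})\rho(r)\,dr .
\]
This function is smooth. If $\rho$ is supported in $[0,\varepsilon]$ and $\varepsilon\to0$, then $F^\rho(t)\to F(e^t)$ for every $t$. We refer to this limit as \emph{removing the smoothing}. Define
\[
K=\operatorname{conv}\Big\{\big((g_m^\rho)'(t),\ h_m^\rho(t)\big)\ :\ m,\ \rho,\ t\Big\}\subseteq\bbR^2 .
\]
A move with $x=x'$ shows that $(0,0)\in K$.

\begin{lemma}\label{lem:reversal}
Let $(\alpha,\beta)\in K$ with $\alpha\beta<0$. There are pivotal technologies with strict reversals of size arbitrarily close to $|\beta|/n$. Their moves are positive multiples of the moves used to express $(\alpha,\beta)$. If $\alpha<0$, the players switch from producing to scrounging, and expected total production falls.
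\end{lemma}
\begin{proof}
After translating the densities, we can write $(\alpha,\beta)$ as a finite convex combination $\sum_j\lambda_j\big((g_{m_j}^{\rho_j})'(0),h_{m_j}^{\rho_j}(0)\big)$. Draw $j$ with probability $\lambda_j$, draw $r$ from $\rho_j$, and let $M=e^rm_j$. For the moment we allow this infinitely supported move.

The function $\bar g(t)=\bbE g_M(e^t)$ is smooth and non-negative, and $\bar g'(0)=\alpha\ne0$. Hence $c:=\bar g(0)/n$ is positive. Consider the pivotal technology given by $M$ and $c$. The functions $\bar\pi(0,\cdot)$ and $\bar\pi(1,\cdot)$ are continuous, being combinations of smoothed functions. By \eqref{eq:piv2}, $\bar\pi(1,1)-\bar\pi(0,1)=\beta/n$.

Take $\gamma_1=e^{-t}$ and $\gamma_2=e^t$, with $t>0$ small. If $\alpha<0<\beta$, then by \eqref{eq:piv1} producing is strictly dominant at $\gamma_1$ and scrounging is strictly dominant at $\gamma_2$. The payoff drop tends to $\beta/n$ as $t\to0$. Also, $\alpha\ne0$ implies $\bbE x'>\bbE x$, so expected total production falls when $t$ is small. If $\beta<0<\alpha$, the two strategies exchange roles, and the drop tends to $-\beta/n$.

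For fixed $t$, these conclusions are strict inequalities involving the expectations of finitely many bounded functions of $M$. By the law of large numbers, they survive when the law of $M$ is replaced by the empirical law of a suitable large sample, and the size changes arbitrarily little. This makes the support finite.
\end{proof}

\subsection{Proof of Theorem \ref{thm:class}}

The next two lemmas include error terms, which will be needed in Section~\ref{sec:size}.

\begin{lemma}\label{lem:line}
Suppose that $\delta=n\,\Loss(u)$ is finite, and that $K$ contains points $(\alpha_0,\beta_+)$ and $(-\alpha_0,\beta_-)$ with $\alpha_0>0$. Then there is $\kappa\ge0$ such that
\[
|\beta-\kappa\alpha|\le\delta\,(1+2|\alpha|/\alpha_0)\qquad\text{for all }(\alpha,\beta)\in K .
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:reversal}, points of $K$ with $\alpha\beta<0$ satisfy $|\beta|\le\delta$. A point $(0,\beta)\in K$ with $\beta\ne0$ is a limit of such points, as we see by moving it towards one of the two given points. So it also satisfies $|\beta|\le\delta$.

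Put $\kappa_\pm=\pm\beta_\pm/\alpha_0$. Then $\kappa_\pm\ge-\delta/\alpha_0$. The midpoint of the two given points lies on the vertical axis, so $|\kappa_+-\kappa_-|\le2\delta/\alpha_0$. It follows that $\kappa=\max\{0,(\kappa_++\kappa_-)/2\}$ is within $\delta/\alpha_0$ of both $\kappa_+$ and $\kappa_-$.

Let $(\alpha,\beta)\in K$ with $\alpha\ge0$. The segment joining it to $(-\alpha_0,\beta_-)$ meets the vertical axis at height $(\alpha_0\beta+\alpha\beta_-)/(\alpha_0+\alpha)$. Therefore $|\beta-\kappa_-\alpha|\le\delta(1+\alpha/\alpha_0)$. Replacing $\kappa_-$ by $\kappa$ adds at most $\delta\alpha/\alpha_0$. For $\alpha\le0$, use $(\alpha_0,\beta_+)$ and $\kappa_+$ instead.
\end{proof}

\begin{lemma}\label{lem:integrate}
Suppose that $\kappa\ge0$ and that $|\beta-\kappa\alpha|\le\eta$ for all $(\alpha,\beta)\in K$. Then changing $q_i$ alone changes $u_i(q)-\Phi_\kappa(q)$ by at most $\eta$.
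\end{lemma}
\begin{proof}
Fix $m=(x,x',y)$ and $\rho$, and let $F=g_m^\rho$. By assumption, $F+\kappa F'$ is within $\eta$ of $(g_m+h_m)^\rho$. The derivative of $z\mapsto zF(\kappa\ln z)$ is $(F+\kappa F')(\kappa\ln z)$, and $F$ is bounded on $(-\infty,0]$. Integrating over $(0,1]$ gives
\[
\Big|\,g_m^\rho(0)-\int_0^1(g_m+h_m)^\rho(\kappa\ln z)\,dz\,\Big|\le\eta .
\]
Remove the smoothing, using dominated convergence. The first term becomes $u(x';y)-u(x;y)$, and the integral becomes $\Phi_\kappa(x',y)-\Phi_\kappa(x,y)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:class}]
Lemma~\ref{lem:suff} shows that (iii) implies (i). A strictly dominant strategy is the only equilibrium, so (i) implies (ii).

Assume (ii). By (S1), some move has $g_m(1)>0$. By (S3), $g_m(\gamma)\to0$ as $\gamma\to0$. Some smoothing of $g_m$ therefore has a positive derivative somewhere, and $K$ contains a point with $\alpha>0$.

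Suppose that $K$ also contains a point with $\alpha<0$. Since $K$ is convex and contains the origin, Lemma~\ref{lem:line} applies with $\delta=0$. Lemma~\ref{lem:integrate} with $\eta=0$ then shows that $u$ is of Type B.

Otherwise $\alpha\ge0$ throughout $K$. If some point had $\beta<0$, moving it slightly towards a point with $\alpha>0$ would give a strict reversal by Lemma~\ref{lem:reversal}. So every $g_m^\rho$ is non-decreasing and every $h_m^\rho$ is non-negative. Removing the smoothing shows that $u$ is of Type A.
\end{proof}

\section{The Impossibility Theorem}

\begin{theorem}\label{thm:imposs}
Let $\phi$ be a utility function.
\begin{itemize}
\item[(a)] Let $n\ge2$, let $\phi$ be saturating, and let $\sigma$ be a sharing rule, satisfying (R1)--(R3). Then $u=\phi\circ\sigma$ is immune if and only if $u(x;y)$ does not depend on $y$. In every other case $u$ has a strict reversal.
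\item[(b)] Let $n\ge3$, and let $\phi$ be non-saturating. Then there is a continuous sharing rule $\sigma$ such that $u=\phi\circ\sigma$ is immune and $u(x;y)$ depends on $y$.
\end{itemize}
\end{theorem}

\subsection{Proof of (a)}

If $u(x;y)$ does not depend on $y$, then $u$ is of Type B with $\kappa=0$. By Theorem~\ref{thm:class}, it remains to show that Type A is impossible, and that Type B forces independence of $y$.

Choose $x_\ell\to\infty$ with $\phi(2x_\ell)-\phi(x_\ell)\to0$. By concavity, for every fixed $C\ge2$,
\begin{equation}\label{eq:flat}
0\le\phi(Cx_\ell)-\phi(x_\ell)\le(C-1)\big(\phi(2x_\ell)-\phi(x_\ell)\big)\to0 .
\end{equation}
Given $0<x<x'$, set $\gamma_\ell=x_\ell/(sx)$. Fix any $y$. By \eqref{eq:sandwich}, both $u(\gamma_\ell x;\gamma_\ell y)$ and $u(\gamma_\ell x';\gamma_\ell y)$ lie in $[\phi(x_\ell),\phi(Cx_\ell)]$, for some $C$ independent of $\ell$. Hence
\begin{equation}\label{eq:fade}
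u(\gamma_\ell x';\gamma_\ell y)-u(\gamma_\ell x;\gamma_\ell y)\to0\qquad\text{for every }y .
\end{equation}

\begin{claim}\label{claim:notA}
For some move $m=(x,x',0)$, the gain $g_m$ fails to be non-decreasing. In particular, $u$ is not of Type A.
\end{claim}
\begin{proof}
Choose $0<x<x'$ with $\phi(x)<\phi(sx')$. Then $g_m(1)>0$ by \eqref{eq:sandwich}, while $g_m(\gamma_\ell)\to0$ by \eqref{eq:fade}.
\end{proof}

Now let $u$ be of Type B with parameter $\kappa$. We split $u$ into interactions of different orders, and remove them starting from the highest order. Let $1\le k\le n$ and $q\in(0,\infty)^k$. For $T\subseteq[k]=\{1,\dots,k\}$, let $q_T$ agree with $q$ on $T$ and be zero elsewhere, padded with zeros to the required length. For a function $F$ on $\bbR_+^n$, define
\[
\Delta_kF(q)=\sum_{T\subseteq[k]}(-1)^{k-|T|}F(q_T).
\]
Put $A_k=\Delta_k\Phi_\kappa$, which is a symmetric function. Put $B_k=\Delta_ku_n$ for $k<n$, and $B_n=0$.

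For $i\le k$ we have $\Delta_ku_i=A_k$, because $u_i-\Phi_\kappa$ does not depend on $q_i$. For $i>k$ we have $\Delta_ku_i=B_k$, by symmetry. Thus $\Delta_kW=kA_k+(n-k)B_k$, and the definition of $\Phi_\kappa$ gives
\begin{equation}\label{eq:AB1}
A_k(q)=\int_0^1\big(kA_k+(n-k)B_k\big)(z^\kappa q)\,dz .
\end{equation}
For $k\ge2$, $y\in(0,\infty)^{k-1}$ and $x>0$, split the sum $A_k=\Delta_ku_k$ according to whether $k\in T$. We obtain
\begin{equation}\label{eq:AB2}
A_k(y,x)+B_{k-1}(y)=\sum_{T\subseteq[k-1]}(-1)^{k-1-|T|}\,u(x;y_T).
\end{equation}

\begin{claim}\label{claim:BA}
For $2\le k\le n$, if $B_k=0$ then $A_k=0$.
\end{claim}
\begin{proof}
If $\kappa=0$, Eq.~\eqref{eq:AB1} reads $A_k=kA_k$, and we are done. Let $\kappa>0$. Fix $q$ and set $F(\tau)=\int_0^\tau A_k(z^\kappa q)\,dz$. Evaluating \eqref{eq:AB1} at $\tau^\kappa q$ gives $A_k(\tau^\kappa q)=kF(\tau)/\tau$. So the integrand is continuous on $(0,\infty)$, and $\tau F'=kF$. Hence $F(\tau)=F(1)\tau^k$, that is,
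\begin{equation}\label{eq:homog}
A_k(\gamma q)=\gamma^{(k-1)/\kappa}A_k(q)\qquad\text{for all }\gamma>0 .
\end{equation}
Let $0<x<x'$. Evaluate \eqref{eq:AB2} at $\gamma_\ell(y,x')$ and at $\gamma_\ell(y,x)$, and subtract. The terms $B_{k-1}$ cancel, so by \eqref{eq:fade} and \eqref{eq:homog},
\[
\gamma_\ell^{(k-1)/\kappa}\big(A_k(y,x')-A_k(y,x)\big)\to0 .
\]
As $\gamma_\ell\to\infty$, the function $A_k$ does not depend on its last variable. Being symmetric, it is constant on $(0,\infty)^k$. By \eqref{eq:homog}, the constant is $0$.
\end{proof}

\begin{claim}\label{claim:AB}
For $2\le k\le n$, if $A_k=0$ then $B_{k-1}=0$.
\end{claim}
\begin{proof}
Fix $y$ and take $x=x_\ell/s$ in \eqref{eq:AB2}. By \eqref{eq:sandwich}, for large $\ell$ every value $u(x;y_T)$ lies in $[\phi(x_\ell),\phi(2x_\ell/s)]$. The two signs occur equally often, so the sum tends to $0$ by \eqref{eq:flat}.
\end{proof}

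Starting from $B_n=0$, Claims~\ref{claim:BA} and~\ref{claim:AB} show in turn that $A_n,B_{n-1},A_{n-1},\dots,A_2,B_1$ all vanish. So the right-hand side of \eqref{eq:AB2} is zero for all $2\le k\le n$ and $x>0$. It is also zero for $x=0$, where it equals $B_{k-1}(y)$. Induction on the number of positive coordinates of $y$ now gives $u(x;y)=u(x;0)$. This proves (a). \qed

\subsection{Proof of (b)}

A non-saturating $\phi$ is unbounded. Being concave, it is then an increasing bijection of $\bbR_+$, and
\[
\mu=\inf_{z\ge1/(4n)}\big(\phi(2z)-\phi(z)\big)>0 .
\]
Let $\varepsilon=\mu/(2n)$. Let $b(x)=0$ for $x\le1$ and $b(x)=\min\{1,\ln x\}$ for $x\ge1$, and write $b_j=b(q_j)$. We tax each pair of successful players and compensate the bystanders:
\begin{equation}\label{eq:tax}
u_i(q)=\phi(q_i/4)-\varepsilon\,b_i\sum_{j\ne i}b_j+\frac{\varepsilon}{n-2}\sum_{\substack{j<k\\ j,k\ne i}}b_jb_k,
\qquad \sigma_i=\phi^{-1}(u_i).
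\end{equation}
The second term has absolute value at most $\mu$, and vanishes unless $q_i>1$. So $u_i\ge\phi(q_i/8)$. Thus $\sigma_i$ is well defined and continuous, and (R2) holds with $s=1/8$.

The third term is at most $\mu$, and vanishes unless $\Gamma(q)>1$. With $z=q_i/4+\Gamma(q)/(4n)$, it follows that $u_i\le\phi(2z)$. Hence $\sigma_i\le q_i/2+\Gamma(q)/(2n)$, which gives (R1).

For (R3), multiply either $q_i$ alone or all of $q$ by $e^t$. The third term is non-decreasing in $t$. The second term vanishes while $e^tq_i\le1$, and it is Lipschitz in $t$ with constant $2\varepsilon(n-1)\le\mu$. The first term is increasing. When $e^tq_i\ge1$, its right derivative is $z\phi'_+(z)\ge\phi(2z)-\phi(z)\ge\mu$, where now $z=e^tq_i/4$. So $u_i$ is non-decreasing in $t$.

Finally, summing \eqref{eq:tax} gives $W=\sum_j\phi(q_j/4)-\varepsilon\sum_{j<k}b_jb_k$. Therefore $u_i-W$ does not depend on $q_i$. The scheme is of Type B with $\kappa=0$, hence immune, and $u(0;y)$ is not constant. \qed

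\section{The Size of the Loss}\label{sec:size}

\begin{theorem}\label{thm:size}
Let $n\ge2$, let $\phi$ be a bounded utility function, and let $\sigma$ be a sharing rule with finder's share $s$. Suppose that, for some $L\ge1$, we have $\sigma_i(\gamma q)\le\gamma^L\sigma_i(q)$ for all $q$ and all $\gamma\ge1$. Then $u=\phi\circ\sigma$ satisfies
\[
\Loss(u)\le\Sh(u)\le80\,L\,n^2(1+\ln n)\ln(2/s)\cdot\Loss(u).
\]
\end{theorem}

We show that a small loss makes $u$ close to Type B, and then that closeness to Type B leaves little room for sharing. Throughout this section we assume the hypotheses of the theorem.

Let $\omega=\sup_x(\phi(2x)-\phi(x))\in(0,\infty)$. By concavity, $x\phi'_+(x)\le2(\phi(x)-\phi(x/2))\le2\omega$, so $t\mapsto\phi(e^t)$ is $2\omega$-Lipschitz. Each function $t\mapsto\sigma_i(e^tq)$ is either identically zero or has an $L$-Lipschitz logarithm. Consequently,
\begin{equation}\label{eq:lip}
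t\mapsto u_i(e^tq)\quad\text{is non-decreasing and $2L\omega$-Lipschitz.}
\end{equation}

\begin{lemma}\label{lem:nearB}
If $\Loss(u)$ is finite, there is $\kappa\ge0$ such that changing $q_i$ alone changes $u_i-\Phi_\kappa$ by at most $10\,L\,n\ln(2/s)\,\Loss(u)$.
\end{lemma}
\begin{proof}
Choose $x_0$ with $\phi(2x_0)-\phi(x_0)>\omega/2$, and let $f=u(\cdot\,;0)$. By \eqref{eq:sandwich}, $f(2x_0/s)-f(x_0)>\omega/2$, and $f(x)\to\sup\phi$ as $x\to\infty$. So $g_m(2/s)-g_m(1)$ is larger than $\omega/2$ for $m=(0,x_0,0)$, and smaller than $-\omega/2$ for $m=(x_0,x',0)$ with $x'$ large.

Put $\alpha_0=\omega/(2\ln(2/s))$. By smoothing and the mean value theorem, $K$ contains a point with $\alpha>\alpha_0$ and a point with $\alpha<-\alpha_0$. Moving them towards the origin gives the points required in Lemma~\ref{lem:line}. By \eqref{eq:lip}, $|\alpha|\le2L\omega$ on $K$. Hence, for some $\kappa\ge0$ and all $(\alpha,\beta)\in K$,
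\[
|\beta-\kappa\alpha|\le n\,\Loss(u)\big(1+8L\ln(2/s)\big)\le10\,L\,n\ln(2/s)\,\Loss(u).
\]
Lemma~\ref{lem:integrate} finishes the proof.
\end{proof}

\begin{lemma}\label{lem:stable}
Let $\kappa\ge0$. If changing $q_i$ alone always changes $u_i-\Phi_\kappa$ by at most $\eta$, then $\Sh(u)\le8n(1+\ln n)\,\eta$.
\end{lemma}
\begin{proof}
We compare a profile $q$ with profiles in which some players are fully satiated. For $T\subseteq I$, let $q^{T,R}$ agree with $q$ on $T$ and equal $R$ elsewhere. The functions $t\mapsto\sup\phi-u_i(e^tq^{T,R})$ are uniformly bounded, and they are equi-Lipschitz by \eqref{eq:lip}. By the Arzel\`a--Ascoli theorem, along some sequence $R\to\infty$ they converge locally uniformly to bounded continuous functions $v_{i,T}$, for all $i$ and $T$. By \eqref{eq:sandwich}, $v_{i,T}=0$ when $i\notin T$. Define
\[
\Psi_T(t)=\int_0^1\sum_{i\in T}v_{i,T}(t+\kappa\ln z)\,dz .
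\]
By dominated convergence, this is the limit of $n\sup\phi-\Phi_\kappa(e^tq^{T,R})$. If $\kappa>0$, then $\Psi_T$ is continuously differentiable and $\Psi_T+\kappa\Psi_T'=\sum_{i\in T}v_{i,T}$. If $\kappa=0$, all derivative terms here and below are to be read as zero.

Apply the hypothesis to $e^tq^{T,R}$ and $e^tq^{T\setminus\{i\},R}$, and pass to the limit. We get
\begin{equation}\label{eq:single}
|v_{i,T}-\Psi_T+\Psi_{T\setminus\{i\}}|\le\eta\qquad\text{for }i\in T .
\end{equation}
Summing over $i\in T$, with $k=|T|$, gives
\[
\Big|(k-1)\Psi_T-\kappa\Psi_T'-\sum_{i\in T}\Psi_{T\setminus\{i\}}\Big|\le k\eta .
\]
For $k=1$ this says $|\kappa\Psi_{\{i\}}'|\le\eta$, since $\Psi_\emptyset=0$. Therefore the functions $Z_T=\Psi_T-\sum_{i\in T}\Psi_{\{i\}}$ satisfy
\begin{equation}\label{eq:Z}
\Big|(k-1)Z_T-\kappa Z_T'-\sum_{i\in T}Z_{T\setminus\{i\}}\Big|\le2k\eta .
\end{equation}
Let $k\ge2$. Since $Z_T$ is bounded,
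\[
Z_T(t)=\int_0^\infty e^{-(k-1)r}\,\big((k-1)Z_T-\kappa Z_T'\big)(t+\kappa r)\,dr .
\]
Write $\zeta_k=\max_{|T|=k}\|Z_T\|_\infty$. The last identity and \eqref{eq:Z} give $\zeta_k/k\le(\zeta_{k-1}+2\eta)/(k-1)$. As $\zeta_1=0$, we obtain
\[
\zeta_k\le2k\eta\sum_{j=1}^{k-1}\frac1j\le2k\eta\,(1+\ln n).
\]
Now use \eqref{eq:single} with $T=I$, $i=1$ and $t=0$. Since $\Psi_I-\Psi_{I\setminus\{1\}}=\Psi_{\{1\}}+Z_I-Z_{I\setminus\{1\}}$,
\[
\big|\sup\phi-u_1(q)-\Psi_{\{1\}}(0)\big|\le\eta+\zeta_n+\zeta_{n-1}\le4n(1+\ln n)\,\eta .
\]
For two profiles with the same first coordinate, we may use a common sequence $R\to\infty$. They then have the same function $\Psi_{\{1\}}$, and the lemma follows from the triangle inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:size}]
Let $f_-(x)=\inf_yu(x;y)$. This function is non-decreasing, and $f_-(x)\le u(x;y)\le f_-(x)+\Sh(u)$. For a given technology, put
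\[
V(\gamma)=\max\big\{\bbE f_-(\gamma X_1^\producer)-c,\ \bbE f_-(\gamma X_1^\scrounger)\big\}.
\]
Every equilibrium payoff lies in $[V(\gamma),V(\gamma)+\Sh(u)]$, and $V$ is non-decreasing. Hence $\Loss(u)\le\Sh(u)<\infty$. The other inequality follows from Lemmas~\ref{lem:nearB} and~\ref{lem:stable}.
\end{proof}

\section{Independent Outputs}

\subsection{Balanced monotone rules}

\begin{theorem}\label{thm:indep}
Let $n\ge2$ and let $\phi$ be a saturating utility function. Let $\sigma$ be a sharing rule such that $\sum_i\sigma_i=\Gamma$ and each $\sigma_i$ is non-decreasing in every coordinate. Unless $\sigma_i(q)=q_i$ for all $q$, the scheme $\phi\circ\sigma$ has a strict reversal with an independent technology. In this reversal the players switch from producing to scrounging, and expected total production falls.
\end{theorem}

Call a move \emph{solitary} if $y=0$. The following lemma replaces a pivotal player by rare independent successes.

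\begin{lemma}\label{lem:rare}
Let $u(0;0)=0$. Suppose that the pivotal technology with a finitely supported solitary move $(x,x',0)$ and cost $c$ has a strict reversal at $\gamma_1<\gamma_2$. Consider the independent technology with cost $n\theta c$, in which each player receives an independent copy of $(x,x')$ with probability $\theta$, and $(0,0)$ otherwise. For small $\theta>0$, it has a strict reversal at $\gamma_1<\gamma_2$ with the same dominant strategies. Its expected total production is $n\theta$ times that of the pivotal technology.
\end{lemma}
\begin{proof}
If no player receives a copy, all utilities are zero. Exactly one player does so with probability $n\theta+O(\theta^2)$, and conditionally on this event the outputs have the pivotal law. The remaining event has probability $O(\theta^2)$. So at $\gamma_1$ and $\gamma_2$, each payoff at each pure strategy profile, divided by $n\theta$, tends to the corresponding pivotal payoff as $\theta\to0$. The finitely many strict inequalities are thus preserved. The last statement follows from linearity of expectation.
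\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:indep}]
If $\sigma(x;0)=x$ for all $x$, then monotonicity gives $\sigma_i(q)\ge q_i$, and (R1) forces equality. So assume that $\sigma(x_1;0)<x_1$ for some $x_1$. The remainder goes to the other players, and hence $m=(0,x_1,0)$ has $h_m(1)>0$. After smoothing, this solitary move gives a point of $K$ with $\beta>0$.

By Claim~\ref{claim:notA}, some solitary move gives a point with $\alpha<0$. That point has $\beta\ge0$, since all externalities are non-negative. A convex combination with a small positive weight on the first point satisfies $\alpha<0<\beta$. Now apply Lemma~\ref{lem:reversal} and then Lemma~\ref{lem:rare}.
\end{proof}

\subsection{The Company game}

\begin{theorem}\label{thm:company}
Let $n\ge2$, $s\in[1/n,1)$, and let $\phi$ be a utility function. Consider the linear rule of the Company game.
\begin{itemize}
\item[(a)] If $t\mapsto\phi(e^t)$ is convex, then $\phi\circ\sigma$ is immune.
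\item[(b)] Otherwise, the Company game has a strict reversal for some $a,\theta\in(0,1)$ and $c>0$.
\item[(c)] In case (b), suppose also that $\phi$ is strictly concave, and continuously differentiable on $(0,\infty)$. Then for these parameters the ESS is unique for every $\gamma>0$, and $\pi_\star$ is strictly decreasing on some interval.
\end{itemize}
\end{theorem}
\begin{proof}
(a) All externalities are non-negative. Each gain has the form $g_m(e^t)=\phi(e^tw')-\phi(e^tw)$ with $0\le w\le w'$. This is non-decreasing in $t$, by convexity if $w>0$ and by monotonicity if $w=0$. So the scheme is of Type A.

(b) A continuous function that is not convex is not midpoint convex. Hence there are $w>0$ and $a\in(0,1)$ with $\phi(w)-\phi(aw)>\phi(w/a)-\phi(w)$. Let $m=(a,1,0)$ and $s'=(1-s)/(n-1)\le s$. Then $g_m(\gamma)=\phi(s\gamma)-\phi(sa\gamma)$ is continuous and fails to be non-decreasing. Comparing the slopes of two chords of $\phi$ gives
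\[
h_m(\gamma)=(n-1)\big(\phi(s'\gamma)-\phi(s'a\gamma)\big)\ge\frac{1-s}{s}\,g_m(\gamma).
\]
Since $g_m\ge0$, there is a compact interval $D\subset(0,\infty)$ on which $g_m$ is positive, and such that $g_m$ is larger at the left endpoint than at the right one. By bisection, there are arbitrarily close points $\gamma_1<\gamma_2$ in $D$ with $g_m(\gamma_1)>g_m(\gamma_2)$.

Take the pivotal technology with move $m$ and a cost $c$ satisfying $g_m(\gamma_2)<nc<g_m(\gamma_1)$. By \eqref{eq:piv1}, producing is strictly dominant at $\gamma_1$ and scrounging at $\gamma_2$. By \eqref{eq:piv2},
\[
\bar\pi(1,\gamma_1)-\bar\pi(0,\gamma_2)>\frac1n\min_Dh_m-\big(\bar\pi(0,\gamma_2)-\bar\pi(0,\gamma_1)\big).
\]
The function $\bar\pi(0,\cdot)$ does not depend on $c$ and is uniformly continuous on $D$. So the right-hand side is positive when $\gamma_2-\gamma_1$ is small. Lemma~\ref{lem:rare} turns this strict reversal into one of the Company game.

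(c) We use $G$ from \eqref{eq:G}, now for the Company game obtained in (b). By strict concavity, a successful worker's gain from producing strictly decreases in the total output of the others. Hence $\partial_pG<0$ on $[0,1]\times(0,\infty)$. The equilibrium $p_\star(\gamma)$ is therefore unique, is the unique ESS, and is continuous in $\gamma$. By the implicit function theorem, it is continuously differentiable wherever $0<p_\star<1$.

We have $p_\star(\gamma_1)=1$ and $p_\star(\gamma_2)=0$. Let $\gamma_2'$ be the first point of $[\gamma_1,\gamma_2]$ with $p_\star=0$, and let $\gamma_1'$ be the last point of $[\gamma_1,\gamma_2']$ with $p_\star=1$. Since $\bar\pi$ is non-decreasing in $\gamma$,
\[
\pi_\star(\gamma_1')\ge\pi_\star(\gamma_1)>\pi_\star(\gamma_2)\ge\pi_\star(\gamma_2').
\]
The function $\pi_\star$ is continuous on $[\gamma_1',\gamma_2']$ and continuously differentiable in its interior. Its derivative is thus negative at some point, and hence on an interval.
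\end{proof}

\end{document}
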